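\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Stochastic Linear Bandits with Delay: A Short Proof by Round Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Schlisselberg,
Zhang and Mansour for stochastic linear bandits with delayed feedback. In
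dimension $n$, each phase of our algorithm cycles through a list of $2n$ actions
and needs the same number of observations from each. This replaces their optimal
designs and three sampling schemes, and leaves one paragraph of counting per
delay model. The additive delay penalties are (1) a delay quantile for
\emph{loss-independent stochastic delays}; (2)
$\smax\log\min\{2n,\smax\}$ for \emph{loss-independent adversarial delays}, by the
same algorithm, where $\smax$ is the peak number of pending losses; and (3)
$\sqrt n\log T$ times the largest mean delay for \emph{loss-dependent delays},
with no $n^{3/2}$ term. The first bound equals the original one, and the other
two sharpen theirs.
\end{abstract}

\section{Introduction}

A learner whose feedback is late must keep acting while it waits. In stochastic
multi-armed bandits (MAB), the wait adds a term to the regret \cite{joulani}, and
this term need not grow with the number of arms \cite{lancewicki}. The reason is
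simple. A learner that visits the arms in turn waits for all of them at once.

Schlisselberg, Zhang and Mansour \cite{szm} obtained the corresponding result for
linear bandits with $K$ actions in $\mathbb R^n$, horizon $T$, and delays that
depend on the action. Their main result is a regret bound for each of three delay
models (their Theorems 3.2, 4.2 and 5.2). The proof starts from an approximate
G-optimal design with support $O(n\log\log n)$, raises its small weights, rounds
it, and applies least squares. It samples at random for stochastic delays, and
uses a replay scheme, analyzed by induction, for adversarial delays. For
loss-dependent delays it builds two imputed estimators per action and repeats the
elimination analysis. Much of this work is needed because a design has unequal
weights, so that a rarely played action can hold up a phase. We therefore ask:

\smallskip
\centerline{\emph{Does the round-robin argument for MAB already give these bounds?}}
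\smallskip

It does. We cycle through a volumetric spanner of the active actions, and prove
all three bounds with one concentration lemma and one elimination analysis.

\begin{itemize}[leftmargin=*]
\item \textbf{Loss-independent delays.} One algorithm serves for both stochastic
and adversarial delays. The length of a phase follows from a binomial tail bound
in the first case (Theorem~\ref{thm:stoch}), and from sorting the pull counts in
the second (Theorem~\ref{thm:adv}).

\item \textbf{Loss-dependent delays.} We keep the same estimator and elimination
rule, count missing losses as zero, and wait until their total weight in each
estimate is small. The lemma that bounds the noise also bounds this weight
(Theorem~\ref{thm:dep}). We also derive the matching lower bound of \cite{szm}
without a packing lemma (Theorem~\ref{thm:lower}).
\end{itemize}

Our algorithms differ from those of \cite{szm}, but take the same inputs: the
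action set and $T$. We use no result on optimal design, and we prove the
existence of the spanner in a few lines. The only facts quoted are Markov's
inequality, Hoeffding's lemma, the Chernoff bound and the rank-one determinant
identity. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{\textbf{Additive regret terms, up to constants.} The leading term is
$\sqrt{nT\log(KT)}$, divided by $\sqrt q$ in the first row. Delays may depend on
the action. $\calQ(q)$ and $\bar d$ are the largest $q$-quantile and the largest
mean of a delay distribution.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
\textbf{Delay model} & \textbf{Bound in \cite{szm}} & \textbf{This paper}\\
\midrule
Loss-indep., stochastic & $\calQ(q)$ & $\calQ(q)$\\
Loss-indep., adversarial & $\smax\log\smax$ & $\smax\log\min\{2n,\smax\}$\\
Loss-dependent & $\sqrt n\,\bar d\log T+n^{3/2}\log^2T\log\log n$
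  & $\sqrt n\,\bar d\log T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\textbf{Linear bandits and spanners.} Phased elimination is standard
\cite[Chapter 22]{book}. Volumetric spanners are due to Hazan and Karnin
\cite{hazan}. Our proof that they exist is a form of the exchange argument of
Madan et al.\ \cite{madan} and Bhaskara, Mahabadi and Vakilian \cite{bhaskara}.
The closest algorithm to ours is that of Zhang, Wang and Luo \cite{zhang}, who
cycle through a spanner when the delay is proportional to the payoff. They add up
the confidence radii of the spanner's elements, which gives a leading term of
order at least $n\sqrt{T\log(KT)}$. We concentrate each weighted sum as a whole,
both for the noise and for the missing feedback.

\medskip\noindent
\textbf{Delayed bandits.} Round robin that skips the arms with enough feedback is
the Phased Successive Elimination schedule of Lancewicki et al.\
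\cite{lancewicki}. Liu, Chen and Huang \cite{liu} analyze such a schedule for
Lipschitz bandits in terms of the total delay. For linear bandits with
action-independent stochastic delays, a penalty of $n^{3/2}$ times the mean delay
was proved in \cite{howson}, and the dimension factor was removed in
\cite{vakili,yang}. From \cite{szm} we take three ideas: charging repeated pulls
to pending losses in a harmonic sum; waiting about $\sqrt n\,\bar d/\epsilon$
rounds for a sample fixed in advance; and, in the lower bound, hiding the mean in
a rare delayed outcome. We use none of their lemmas.

\section{Preliminaries}

\textbf{Learning model.} The learner knows the horizon $T$ and a set
$\A\subset\mathbb R^n$ of $K$ actions. Action $a$ has mean loss
$\mu(a)=a^\top\theta^\star$, with $\theta^\star$ unknown. Playing $a_t$ in round
$t$ produces a loss $\ell_t\in[-1,1]$ of mean $\mu(a_t)$ and a delay
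$d_t\in\{0,1,\dots\}\cup\{\infty\}$. The pair $(t,\ell_t)$ \emph{arrives} at the
end of round $t+d_t$. With $a^\star$ a minimizer of $\mu$ and
$\Delta(a)=\mu(a)-\mu(a^\star)$, the regret is
$\R_T=\E\sum_{t=1}^T\Delta(a_t)$. We assume $K,T\ge2$. Passing to the span of
$\A$, we also assume $n\le K$.

\medskip\noindent
\textbf{Delay model.} Let $\calF_t$ be generated by $a_t$ and all earlier actions,
delays and losses, whether or not they have arrived. Let $\calG_t$ be generated by
$\calF_t$ and $d_t$. The three models are as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Loss-dependent.} Given $\calF_t$, the pair $(\ell_t,d_t)$ has an
unknown law that depends only on $a_t$.
\item \emph{Loss-independent, stochastic.} In addition, $\ell_t$ and $d_t$ are
independent under each of these laws.
\item \emph{Loss-independent, adversarial.} The delays are arbitrary, subject to
\begin{equation}\label{eq:indep}
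\E[\ell_t\mid\calG_t]=\mu(a_t).
\end{equation}
Thus the adversary may choose $d_t$ after seeing $a_t$ and the whole past,
including pending losses.
\end{itemize}
Note that \eqref{eq:indep} holds in both loss-independent models.

\medskip\noindent
\textbf{Volumetric spanners.} Put $r=2n$. The next lemma, proved in
Appendix~\ref{app:general}, is all the geometry we need.

\begin{lemma}\label{lem:spanner}
Every nonempty finite $\mathcal B\subset\mathbb R^n$ contains $b_1,\dots,b_r$, not
necessarily distinct, such that each $a\in\mathcal B$ can be written as
$a=\sum_{i=1}^r w_i(a)b_i$ with $\|w(a)\|_2\le1$.
\end{lemma}

With $r=3n$, such a list can be found in polynomial time
\cite[Theorem 3.6]{bhaskara}. Using that value changes only the constants below.

\medskip\noindent
\textbf{Additional notation.} Let
$\smax=\max_{t\le T}|\{s<t:s+d_s\ge t\}|$. In the stochastic models, $d(a)$ denotes
a delay of action $a$, and
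\[
\bar d=\max_a\E[d(a)],\qquad
\calQ(q)=\max_a\,\min\{x\in[0,\infty]:\Pr[d(a)\le x]\ge q\}.
\]
The parameters of phase $m$ are
\[
\epsilon_m=2^{-m},\qquad k_m=4^mL,\qquad\text{where } L=\lceil6\ln(KT)\rceil .
\]
We write $T_m$ for the number of rounds of phase $m$ within the horizon, and omit
the index $m$ when the phase is fixed.

\section{Loss-Independent Stochastic Delay}\label{sec:stoch}

Each phase of Algorithm~\ref{alg:ind} applies Lemma~\ref{lem:spanner} to the
active set. We call the indices $i\in\{1,\dots,r\}$ \emph{slots}. To \emph{pull}
slot $i$ is to play $b_i$, and $i_t$ is the slot pulled in round $t$. Slots that
hold the same action are kept separate.

At any moment, consider the rounds of the current phase in which slot $i$ was
pulled and whose losses have arrived. Let $S_i$ consist of the $k_m$ earliest of
these rounds, or of all of them if there are fewer. Slot $i$ is \emph{full} if
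$|S_i|=k_m$; it then stays full until the phase ends. A \emph{sweep} goes through
the slots in order and pulls each one that is not full when its turn comes. Since
$\mu(a)=\sum_iw_i(a)\mu(b_i)$, we estimate $\mu(a)$ by
\begin{equation}\label{eq:est}
\hmu_m(a)=\frac1{k_m}\sum_{i=1}^r w_i(a)\sum_{t\in S_i}\ell_t .
\end{equation}

\begin{algorithm}[ht]
\caption{Round-Robin Elimination}\label{alg:ind}
\begin{algorithmic}[1]
\State $\A_1\gets\A$
\For{$m=1,2,\dots$, until $T$ rounds have been played}
\State Take $b_1,\dots,b_r$ and $w(\cdot)$ from Lemma~\ref{lem:spanner} with
  $\mathcal B=\A_m$
\State Sweep repeatedly, and stop as soon as every slot is full\label{line:stop}
\State $\A_{m+1}\gets\{a\in\A_m:\hmu_m(a)\le\min_{b\in\A_m}\hmu_m(b)+6\epsilon_m\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:general} shows that a round of phase $m$ costs $O(\epsilon_m)$,
so it remains to bound $T_m$. About $2k_m/q$ sweeps give each slot $k_m$ pulls of
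delay at most $\calQ(q)$, and a single wait of $\calQ(q)$ rounds delivers them
all.

\begin{lemma}\label{lem:stoch}
Fix $q\in(0,1]$. Under loss-independent stochastic delays, with probability at
least $1-1/T$, every phase of Algorithm~\ref{alg:ind} has
$T_m\le 3rk_m/q+\calQ(q)$.
\end{lemma}

\begin{theorem}\label{thm:stoch}
Under loss-independent stochastic delays, Algorithm~\ref{alg:ind} satisfies, for
every $q\in(0,1]$,
\[
\R_T\le 96\sqrt{6nLT/q}+24\,\calQ(q)+4
=O\Big(\sqrt{nT\log(KT)/q}+\calQ(q)\Big).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:stoch}. The algorithm does not use $q$, so
the bound may be minimized over $q$. Markov's inequality gives
$\calQ(1/2)\le2\bar d$, and hence $\R_T=O(\sqrt{nT\log(KT)}+\bar d)$.

\section{Loss-Independent Adversarial Delay}\label{sec:adv}

Algorithm~\ref{alg:ind} needs no change. To keep $u$ slots unfilled for $j$ extra
sweeps, the adversary must hold back $uj$ losses at once. Write
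$H(x)=\sum_{u=1}^x1/u$, with $H(0)=0$.

\begin{lemma}\label{lem:adv}
For any delays, every phase of Algorithm~\ref{alg:ind} has
$T_m\le rk_m+\smax H(\min\{r,\smax\})$.
\end{lemma}

\begin{theorem}\label{thm:adv}
Under loss-independent adversarial delays, Algorithm~\ref{alg:ind} satisfies
\[
\R_T\le96\sqrt{2nLT}+24\,\E\big[\smax H(\min\{2n,\smax\})\big]+4 .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:adv}. The expectation appears because $\smax$
depends on the run. As $H(x)\le1+\ln x$ for $x\ge1$, the theorem contains the
bound $O(\sqrt{nT\log(KT)}+\smax\log\smax)$ of \cite{szm}.

\section{Loss-Dependent Delays}\label{sec:dep}

When a delay depends on its own loss, a prompt observation cannot stand in for a
late one. As in \cite{szm}, we therefore fix the sample in advance.

\subsection{Upper Bound}

The sample consists of the first $k_m$ sweeps, which take exactly $rk_m$ rounds.
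Formula \eqref{eq:est} counts a missing loss as zero. For a pull of slot $i$, this
changes $\hmu_m(a)$ by at most $|w_i(a)|/k_m$. The total change is thus at most
\[
B(a)=\frac1{k_m}\sum_{i=1}^r|w_i(a)|\,\big(k_m-|S_i|\big),
\]
which the learner can compute. It waits until $B$ is small.

\begin{algorithm}[ht]
\caption{Round-Robin Elimination for Loss-Dependent Delays}\label{alg:dep}
Run Algorithm~\ref{alg:ind} with two changes.
\begin{enumerate}[nosep]
\item Only pulls from the first $k_m$ sweeps of the phase may enter $S_i$.
\item In line~\ref{line:stop}, stop as soon as these sweeps are complete and
$B(a)\le2\epsilon_m$ for all $a\in\A_m$.
\end{enumerate}
\end{algorithm}

If every slot is full then the stopping condition holds, so there is always a
slot to pull. The rule in \cite{szm} asks for a missing fraction of at most
$\epsilon_m/\sqrt n$ at \emph{each} sampled action, and securing this costs them
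the $n^{3/2}$ term. Our rule asks only for a small weighted sum, which
concentrates as well as the estimate itself.

\begin{lemma}\label{lem:dep}
Under loss-dependent delays, with probability at least $1-1/T$, every phase of
Algorithm~\ref{alg:dep} has $T_m\le rk_m+\sqrt r\,\bar d/\epsilon_m$.
\end{lemma}

\begin{theorem}\label{thm:dep}
Under loss-dependent delays, Algorithm~\ref{alg:dep} satisfies
\[
\R_T\le96\sqrt{2nLT}+24\sqrt{2n}\,\bar d\log_2T+4
=O\Big(\sqrt{nT\log(KT)}+\sqrt n\,\bar d\log T\Big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\subsection{Lower Bound}

Theorem 5.3 of \cite{szm} shows that the factor $\sqrt n$ is needed. We state it
with the truncation at $T$ that any regret lower bound requires.

\begin{theorem}\label{thm:lower}
Let $n\bar d\ge2$ and $n\ge32\ln(n\bar d)$, and put
$D=\big\lfloor\bar d\sqrt{n/(8\ln(n\bar d))}\big\rfloor$. There is a random
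loss-dependent instance in $\mathbb R^n$, with all mean delays at most $\bar d$,
on which every algorithm has $\sum_{t\le T}\Delta(a_t)\ge\frac12\min\{T,D\}$ with
probability at least $3/4$.
\end{theorem}

The proof in \cite{szm} quotes a family of pairwise almost orthogonal vectors from
\cite{features}. It is enough that the actions actually played are almost
orthogonal to $\theta^\star$, and a random vertex of the cube achieves this; see
Appendix~\ref{app:lower}. The cube can have many more actions than their instance,
but neither statement restricts $K$.

\section{Discussion}

With equal quotas on a spanner, the length of a phase is a question about $2n$
arms played in turn. Linearity enters through two norms of the coefficients.
Noise is governed by $\|w(a)\|_2\le1$, and the bias from missing losses by
$\|w(a)\|_1\le\sqrt{2n}$. This explains why only loss-dependent delays pay a factor
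$\sqrt n$. We have not revisited the remaining results of \cite{szm}, notably the
delay-as-payoff lower bound and the appendix bound without a logarithm for
action-independent adversarial delays.

\appendix

\section{General Phased Elimination Lemmas}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
The case $\mathcal B=\{0\}$ is trivial. Otherwise work in the span of
$\mathcal B$, and choose $b_1,\dots,b_r\in\mathcal B$ to maximize $\det V$, where
$V=\sum_{i=1}^rb_ib_i^\top$. The maximum is positive. Given $a\in\mathcal B$, put
$b_0=a$, $U=V+aa^\top$ and $h_i=b_i^\top U^{-1}b_i$. The identity
$\det(M\pm xx^\top)=(1\pm x^\top M^{-1}x)\det M$ gives
\[
\det(U-b_ib_i^\top)=(1-h_i)\det U\qquad(0\le i\le r).
\]
By the choice of the list, the left side is largest at $i=0$, so $h_0$ is the
smallest $h_i$. Since $\sum_{i=0}^rh_i=\operatorname{tr}(U^{-1}U)\le n$, we get
$h_0\le1/2$. Therefore $1+a^\top V^{-1}a=\det U/\det V=1/(1-h_0)\le2$. Now
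$w_i(a)=b_i^\top V^{-1}a$ satisfies $\sum_{i=1}^rw_i(a)b_i=a$ and
$\|w(a)\|_2^2=a^\top V^{-1}a\le1$.
\end{proof}

The remaining lemmas apply to Algorithm~\ref{alg:ind} in both loss-independent
models, and to Algorithm~\ref{alg:dep} in the loss-dependent model. In phase $m$
we set $w(a)=0$ for $a\notin\A_m$.

\begin{lemma}\label{lem:conc}
Fix $m$ and $a\in\A$, and let $(\calH_t)$ be $(\calF_t)$ or $(\calG_t)$. Let
$X_t\in[-1,1]$ be $\calH_{t+1}$-measurable. Let $I$ be a random set of rounds of
phase $m$, with at most $k_m$ pulls of each slot, such that
$\{t\in I\}\in\calH_t$ for all $t$. Then, with probability at least
$1-2(KT)^{-3}$,
\[
\Big|\frac1{k_m}\sum_{t\in I}w_{i_t}(a)\big(X_t-\E[X_t\mid\calH_t]\big)\Big|
\le\epsilon_m .
\]
The same statement holds with $|w_{i_t}(a)|$ in place of $w_{i_t}(a)$.
\end{lemma}

\begin{proof}
Let $c_t=w_{i_t}(a)/k_m$ (or its absolute value) for $t\in I$, and $c_t=0$
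otherwise. Then $c_t$ is $\calH_t$-measurable and
$\sum_tc_t^2\le\|w(a)\|_2^2/k_m\le1/k_m$. By Lemma~\ref{lem:azuma}, the failure
probability is at most $2e^{-k_m\epsilon_m^2/2}=2e^{-L/2}\le2(KT)^{-3}$.
\end{proof}

\begin{lemma}\label{lem:acc}
With probability at least $1-1/T$, we have $|\hmu_m(a)-\mu(a)|\le3\epsilon_m$ for
every completed phase $m$ and every $a\in\A_m$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:conc} with $X_t=\ell_t$. Note that
$\frac1k\sum_{t\in I}w_{i_t}(a)\mu(a_t)=\mu(a)$ whenever $a\in\A_m$ and $I$ has
exactly $k$ pulls of each slot.

\emph{Algorithm~\ref{alg:ind}.} Fix $\tau\le T$. Let $I_\tau$ contain, for each
slot, its first $k$ pulls $t$ in phase $m$ with $t+d_t\le\tau$ (all of them if
there are fewer). Pulls are ordered by the time of play, so
$\{t\in I_\tau\}\in\calG_t$. Apply the lemma to $I_\tau$ and $(\calG_t)$ for every
$\tau$. If the phase ends in round $\tau$, then $I_\tau=\bigcup_iS_i$, and by
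\eqref{eq:indep} the error is at most $\epsilon_m$.

\emph{Algorithm~\ref{alg:dep}.} Apply the lemma to $(\calF_t)$ and the set $I$ of
the first $rk$ rounds of the phase. Then $\frac1k\sum_{t\in I}w_{i_t}(a)\ell_t$ is
within $\epsilon_m$ of $\mu(a)$. It is also within $B(a)\le2\epsilon_m$ of
$\hmu_m(a)$.

In either case there are at most $KT^2$ applications over all $a$, $m$ and $\tau$,
and $2KT^2(KT)^{-3}\le1/T$.
\end{proof}

\begin{lemma}\label{lem:regret}
Let $\alpha>0$ and $\beta\ge0$ be constants and $\gamma\ge0$ a random variable.
Suppose that, with probability at least $1-1/T$, we have
$T_m\le\alpha4^m+\beta2^m+\gamma$ for all $m$. Then
\[
\R_T\le96\sqrt{\alpha T}+24\beta\log_2T+24\,\E[\gamma]+4 .
\]
\end{lemma}

\begin{proof}
Assume this event and that of Lemma~\ref{lem:acc}. Their failure contributes at
most $2T\cdot2/T=4$ to $\R_T$. If $a^\star\in\A_m$ and the phase is completed, then
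$\hmu_m(a^\star)\le\hmu_m(b)+6\epsilon_m$ for all $b\in\A_m$. So $a^\star$ is never
removed. Each $a\in\A_{m+1}$ thus has $\hmu_m(a)\le\hmu_m(a^\star)+6\epsilon_m$,
which gives $\Delta(a)\le12\epsilon_m=24\epsilon_{m+1}$. Also
$\Delta\le2\le24\epsilon_1$ on $\A_1$.

A completed phase $m$ lasts at least $rk_m\ge2^{m+1}$ rounds, so at most
$\log_2T$ phases begin. Since $T_m\le T$,
\[
\sum_t\Delta(a_t)\le24\sum_m2^{-m}T_m
\le24\Big(\sum_{m\ge1}\min\{\alpha2^m,T2^{-m}\}+\beta\log_2T+\gamma\Big).
\]
Split the last sum at $2^m=\sqrt{T/\alpha}$. Each part is a geometric series with
sum at most $2\sqrt{\alpha T}$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:stoch}}\label{app:stoch}

\begin{proof}[Proof of Lemma~\ref{lem:stoch}]
Condition on the history before phase $m$, and let $J=\lceil2k/q\rceil\le3k/q$.
We may draw the outcomes of the first $J$ pulls of each slot in advance,
independently. Call an outcome \emph{fast} if its delay is at most $\calQ(q)$. The
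number of fast outcomes of a slot is binomial with mean at least $2k$. By
Lemma~\ref{lem:chernoff}, it is less than $k$ with probability at most
$e^{-k/4}\le(KT)^{-6}$. There are $r\le2K$ slots and at most $T$ phases. So, with
probability at least $1-1/T$, every slot of every phase has at least $k$ fast
outcomes.

The first $J$ sweeps take at most $rJ$ rounds. After them, a slot that is not full
has been pulled $J$ times, so it becomes full within $\calQ(q)$ more rounds. Hence
$T_m\le rJ+\calQ(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
By Lemma~\ref{lem:stoch}, Lemma~\ref{lem:regret} applies with $\alpha=6nL/q$,
$\beta=0$ and $\gamma=\calQ(q)$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $p_1\ge\dots\ge p_r$ be the sorted pull counts of the slots in the phase. A
slot with $p$ pulls is pulled exactly in sweeps $1,\dots,p$. Suppose $p_u>k$. When
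sweep $p_u$ begins, each of the $u$ most pulled slots has had $p_u-1$ pulls. It is
not yet full, so at most $k-1$ of their losses have arrived. Thus
$u(p_u-k)\le\smax$, and
\[
T_m=\sum_{u=1}^rp_u\le rk+\sum_{u=1}^r\Big\lfloor\frac{\smax}u\Big\rfloor
\le rk+\smax H(\min\{r,\smax\}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
By Lemma~\ref{lem:adv}, Lemma~\ref{lem:regret} applies with $\alpha=2nL$,
$\beta=0$ and $\gamma=\smax H(\min\{2n,\smax\})$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:dep}}

\subsection{Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
Assume $\bar d<\infty$ and fix $m$. Let $W=\sqrt r\,\bar d/\epsilon_m$ and
$X_t=\mathbf 1\{d_t>W\}$, and let $I$ be the first $rk$ rounds of the phase.
Markov's inequality gives $\E[X_t\mid\calF_t]\le\epsilon_m/\sqrt r$. By
Lemma~\ref{lem:conc} and a union bound, with probability at least $1-1/T$, for all
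$m$ and $a\in\A_m$,
\[
\frac1k\sum_{t\in I}|w_{i_t}(a)|\,X_t
\le\|w(a)\|_1\frac{\epsilon_m}{\sqrt r}+\epsilon_m\le2\epsilon_m .
\]
Suppose the phase reaches the end of its round number $rk+\lfloor W\rfloor$.
Delays are integers, so each pull $t\in I$ still missing at that time has $d_t>W$.
Hence $B(a)$ is at most the left side above for every $a\in\A_m$, and the phase
stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
By Lemma~\ref{lem:dep}, Lemma~\ref{lem:regret} applies with $\alpha=2nL$,
$\beta=\sqrt{2n}\,\bar d$ and $\gamma=0$.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=\sqrt{8\ln(n\bar d)/n}\le1/2$, so that
$D=\lfloor\bar d/\rho\rfloor\le n\bar d$. Let $\A=\{\pm n^{-1/2}\}^n$ and draw
$\theta^\star$ uniformly from $\A$. Then $\mu(a^\star)=-1$. With independent coins
$Z_t\sim\mathrm{Bernoulli}(\rho)$, set
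\[
(\ell_t,d_t)=
\begin{cases}
\big(Z_t\,\mu(a_t)/\rho,\;Z_tD\big)&\text{if }|\mu(a_t)|\le\rho,\\
\big(\mu(a_t),\;0\big)&\text{otherwise.}
\end{cases}
\]
The losses lie in $[-1,1]$ and have the right means, and each mean delay is at
most $\rho D\le\bar d$.

Run a copy of the algorithm, with the same internal randomness, on dummy feedback:
an immediate loss $0$ if $Z_t=0$, and nothing if $Z_t=1$. Its actions $a'_t$ are
independent of $\theta^\star$, so $\mu(a'_t)$ is an average of $n$ independent
uniform signs. By Lemma~\ref{lem:azuma}, $|\mu(a'_t)|\le\rho$ for all
$t\le\min\{T,D\}$, except with probability
$2De^{-n\rho^2/2}\le2(n\bar d)^{-3}\le1/4$. On this event the two runs agree up to
round $\min\{T,D\}$, by induction on $t$, because a loss with $Z_t=1$ arrives after
round $D$. Each of these rounds has $\Delta(a_t)\ge1-\rho\ge1/2$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
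Let $(\calH_t)$ be a filtration and $v>0$ a constant. For $t\le N$, let $c_t$ be
$\calH_t$-measurable and $X_t\in[-1,1]$ be $\calH_{t+1}$-measurable, with
$\sum_tc_t^2\le v$ almost surely. Put $Y_t=c_t(X_t-\E[X_t\mid\calH_t])$. Then
$\Pr[|\sum_tY_t|>\epsilon]\le2e^{-\epsilon^2/(2v)}$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Hoeffding's lemma \cite{hoeffding} gives
$\E[e^{\lambda Y_t}\mid\calH_t]\le e^{\lambda^2c_t^2/2}$. Hence
$\E\exp\big(\sum_t(\lambda Y_t-\lambda^2c_t^2/2)\big)\le1$, and so
$\E\exp(\lambda\sum_tY_t)\le e^{\lambda^2v/2}$. Apply Markov's inequality with
$\lambda=\pm\epsilon/v$.
\end{proof}

\begin{lemma}[{Chernoff bound, e.g.\ \cite[Theorem 4.5]{mu}}]\label{lem:chernoff}
A binomial random variable $Z$ satisfies $\Pr[Z\le\E[Z]/2]\le e^{-\E[Z]/8}$.
\end{lemma}

\end{document}
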